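# Neural Networks, Series Connections and Numerical Semigroups

Claude

*Autonomous unpublished manuscript*

The question of when the product of two single hidden layer networks is again such a network is studied within the realization theory of Helmke and Williamson. All real analytic activation functions with this property are determined, with no bound assumed on the size of the product network. The sigmoidal ones are the standard sigmoid and an infinite family indexed by numerical semigroups. If all complex thresholds are allowed, the only algebras which arise are those generated by $x^{-1}$ and by the standard sigmoid. If input weights are allowed, no analytic sigmoid has the property.

## 1 Introduction

A scalar neural network with one hidden layer and no input weights computes a function

$$\phi(x)=d+\sum_{i=1}^n c_i\sigma(x+a_i). \tag{1.1}$$

Helmke and Williamson [9] regard (1.1) as the diagonal case of a *σ-realization*

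$$\phi(x)=c\sigma(xI+A)b+d, \tag{1.2}$$

where $A$ is a square matrix. For $\sigma(x)=x^{-1}$ these are the transfer functions of linear systems. They show that Kalman's theory of minimal realizations carries over to a wide class of activation functions $\sigma$.

Linear systems can also be interconnected. A parallel connection adds transfer functions, and direct sums of realizations do the same for every $\sigma$. A series connection multiplies transfer functions. For which $\sigma$ is the product of two functions (1.2) again of the form (1.2)?

This is so for the standard sigmoid $(1+e^{-x})^{-1}$, where (1.2) is a rational function of $e^x$. It is also so for the Gompertz function $\sigma(x)=\exp(-e^x)$, for a different reason:

$$\sigma(x+a)\sigma(x+b)=\sigma(x+z),\qquad e^z=e^a+e^b. \tag{1.3}$$

A less familiar example is the sigmoid $\sigma(x)=(1+e^x)\exp(-e^x)$. With the same $z$ it satisfies

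$$\sigma(x+a)\sigma(x+b)=\sigma(x+z)-e^{a+b-2z}\sigma'(x+z). \tag{1.4}$$

Thus the thresholds of a product may be nonlinear functions of those of the factors. In the general problem these functions are unknown, and so is their number.

### 1.1 What this paper is about

The main result is theorem 6.1, which lists every real analytic $\sigma$ for which all products of two neurons have σ-realizations. Theorem 6.2 treats complex thresholds, and shows that two of the leading examples of [9] are then essentially the only ones. Theorem 7.1 concerns input weights.

We first show that $\sigma$ satisfies a linear differential equation and extends meromorphically to $\mathbb C$. If it has poles, their structure leads to a Riccati equation. If it is entire, differential Galois theory reduces it to a sum of exponentials of $e^{\omega x}$, which can be analysed directly. Earlier work is discussed in section 8.

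## 2 Series Connections Relative to a Function

Two settings are treated together.

- In the *real case*, $\Omega\subset\mathbb R$ is an open interval and $\sigma\colon\Omega\to\mathbb R$ is analytic. We extend $\sigma$ to a connected complex neighbourhood of $\Omega$.
- In the *complex case*, $\Omega=\mathbb C$ and $\sigma$ is meromorphic.

In both cases $\sigma$ is nonconstant. Write $\partial=\mathrm d/\mathrm dx$ and $\sigma_a(x)=\tau_a\sigma(x)=\sigma(x+a)$, and put

$$\mathcal R=\mathcal R_\sigma:=\operatorname{span}_{\mathbb C}\{1,\ \sigma_a^{(k)}\colon a\in\Omega,\ k\in\mathbb N_0\}.$$

The elements of $\mathcal R$ are regarded as germs at $x=0$. By the Jordan decomposition [9, section 6], they are exactly the functions (1.2) for which the eigenvalues of $A$ lie in $\Omega$. From now on $a$ and $b$ denote thresholds.

**Definition 2.1** *The function $\sigma$ has the* product property *if $\sigma_a\sigma_b\in\mathcal R$ for all $a,b\in\Omega$.*

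We shall answer the following questions.

**Q1** Which real $\sigma$ have the product property?

**Q2** When is $\mathcal R$ an algebra?

**Q3** When do the functions (1.1) with real thresholds form an algebra?

#### Examples of $\sigma(\cdot)$

1. $\boxed{\sigma(x)=x^{-1},\ (1+e^{-x})^{-1},\ \coth x,\ \tan x}$

   Each $\sigma_a$ is a Möbius function of $w=x$ or of $w=e^{\omega x}$. By partial fractions, $\mathcal R$ consists of all rational functions of $w$ whose poles on the Riemann sphere are among those of the $\sigma_a$. This is an algebra.

2. $\boxed{\sigma(x)=P_S(\partial)\exp(\pm e^x)}$

   Here $S\subset\mathbb N_0$ is closed under addition and has finite complement, and
   $$P_S(t):=\prod_{n\in\mathbb N_0\setminus S}(t-n).$$
   If $0\in S$, then $S$ is called a *numerical semigroup*. Put $y=e^x$. The map
   $$Q\mapsto Q(\partial)e^{\pm y}=\sum_{n\ge0} Q(n)\frac{(\pm y)^n}{n!} \tag{2.1}$$
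   is a bijection from $\mathbb C[t]$ onto $\mathbb C[y]e^{\pm y}$. Hence $\mathbb C[\partial]\sigma$ consists of those $G(y)e^{\pm y}$, with $G$ a polynomial, whose Taylor series contain only powers $y^n$ with $n\in S$. It follows that
   $$\mathbb C[\partial]\sigma_a\cdot\mathbb C[\partial]\sigma_b\subset\mathbb C[\partial]\sigma_z,\qquad e^z=e^a+e^b.$$
   So $\mathcal R$ is an algebra if $\Omega$ is a real interval unbounded above. Up to sign, (1.3) and (1.4) belong to $S=\mathbb N_0$ and $S=\{0,2,3,\dots\}$.

3. $\boxed{\sigma(x)=\cos e^x,\ \cosh e^x}$

   For $\Omega=\mathbb R$ the functions (1.1) form an algebra, since $2\cos\alpha y\cos\beta y=\cos(\alpha+\beta)y+\cos(\alpha-\beta)y$, and likewise for $\cosh$.

### 2.1 Generic Products

A statement holds for *generic* $b$ if it has only countably many exceptions.

**Lemma 2.2** *Let $\pi$ be a real analytic function on a real analytic set $X$, or a holomorphic function on a complex one. Then $\pi$ has an analytic right inverse near a generic point of $\pi(X)$.*

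**Proof** An analytic set is a countable union of connected analytic manifolds [1]. The critical set of $\pi$ on each of these is again such a union, and $\pi$ is constant on each of its pieces. So there are only countably many critical values. At any other value the implicit function theorem applies. ∎

From here to the end of section 5, $\sigma$ is assumed to have the product property.

**Lemma 2.3**

1. *Fix $a\in\Omega$. A generic point of $\Omega$ has a connected neighbourhood $U$ on which there are analytic functions $d$, $c_i$ and $z_i\colon U\to\Omega$ with*
$$\sigma(x+a)\sigma(x+b)=d(b)+\sum_{i=1}^Nc_i(b)\,\sigma^{(k_i)}(x+z_i(b)),\qquad b\in U. \tag{2.2}$$
2. *If $\phi\in\mathcal R$, then for generic $b$ we have $\phi\,\sigma_b^{(k)}\in\mathcal R$ for all $k$.*
3. *$\sigma$ is not an exponential polynomial.*

**Proof** For fixed $N$ and $k_1,\dots,k_N$, the tuples $(b,d,c_i,z_i)$ satisfying (2.2) form an analytic set, defined locally by the Taylor coefficients in $x$. The projections of these countably many sets to the $b$ coordinate cover $\Omega$. So 1 follows from lemma 2.2.

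Applying $(\partial_x-\partial_b)^j\partial_b^k$ to (2.2) gives $\sigma_a^{(j)}\sigma_b^{(k)}\in\mathcal R$, which proves 2.

If $\sigma$ were an exponential polynomial, $\mathcal R$ would be finite dimensional. By 2 it would be stable under multiplication by some $\sigma_b$. Then $\sigma_b$ would be algebraic over $\mathbb C$, hence constant. ∎

In particular, successive generic choices of $a_2,\dots,a_n$ give $\sigma_{a_1}^{(k_1)}\cdots\sigma_{a_n}^{(k_n)}\in\mathcal R$ for all $k_1,\dots,k_n$.

**Lemma 2.4** *Suppose $\sigma$ is meromorphic on $\mathbb C$ and the translates $\sigma_{n\gamma}$, $n\in\mathbb Z$, span a finite dimensional space. Then a positive integer multiple of $\gamma$ is a period of $\sigma$.*

**Proof** Some polynomial $Q$ with $Q(0)\ne0$ satisfies $Q(\tau_\gamma)\mathcal R=0$. After replacing $\gamma$ by a multiple, we may assume that the roots of $Q$ generate a torsion free multiplicative group. Give this group a compatible total order.

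Decompose $\sigma$ into generalized eigenfunctions of $\tau_\gamma$, and let $\rho$ be the largest or the smallest eigenvalue that occurs. A product $\sigma_{a_1}\cdots\sigma_{a_n}\in\mathcal R$ has a nonzero component with eigenvalue $\rho^n$. Thus $Q(\rho^n)=0$ for all $n$, and $\rho=1$.

Therefore $\tau_\gamma^t\sigma$ is a polynomial in the integer $t$, say of degree $e$. For the product the degree is $ne$, and this must be less than $\deg Q$ for every $n$. Hence $e=0$. ∎

## 3 Existence of a Meromorphic Extension

Let $\mathbb F$ be the field of meromorphic functions of finite order on $\mathbb C$. It is stable under differentiation and translation.

**Theorem 3.1** *$\sigma$ satisfies a nontrivial linear differential equation with coefficients in $\mathbb F$.*

**Proof**

**(A bilinear relation)** Extend (2.2) to complex $b$. The partial derivatives of order at most $m$ of the right hand side lie in a space of dimension at most $N(m+1)+1$ over the field of meromorphic functions of $b$. This space contains the $(m+1)(m+2)/2$ products $\sigma_a^{(j)}\sigma_b^{(k)}$ with $j+k\le m$. For large $m$ these are dependent. Hence $B(\sigma,\sigma)=0$, where

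$$B(f,g)(\xi,\eta):=\sum_{j,k}l_{jk}(\eta-\xi)f^{(j)}(\xi)g^{(k)}(\eta),\qquad \xi\in D_1,\ \eta\in D_2 .$$

Here $D_1,D_2$ are discs on which $\sigma$ is holomorphic, and the $l_{jk}$ are holomorphic and not all zero. Define spaces of holomorphic functions on $D_1$ and $D_2$ by

$$\mathcal V_1=\{f\colon B(f,\sigma)=0\},\qquad \mathcal V_2=\{g\colon B(f,g)=0\text{ for all }f\in\mathcal V_1\}.$$

Both contain $\sigma$. Consequently $\mathcal V_1=\{f\colon B(f,g)=0\text{ for all }g\in\mathcal V_2\}$.

The functions $\sum_kl_{jk}(\eta-\xi)\sigma^{(k)}(\eta)$ do not all vanish, since otherwise fixing $\eta-\xi$ would contradict lemma 2.3(3). So for a suitable $\eta$, the condition $B(f,\sigma)=0$ is a nontrivial differential equation for $f$. Thus $\dim\mathcal V_1\le m$, and likewise $\dim\mathcal V_2\le m$.

Shrink $D_1$, and then $D_2$, until these dimensions are maximal. Every local solution of the defining conditions then belongs to $\mathcal V_1$ or $\mathcal V_2$ respectively. Let $L_i$ be the monic operator of order $\dim\mathcal V_i$ with kernel $\mathcal V_i$. After a further shrinking its coefficients are holomorphic on $D_i$. Let $F_i$ be the differential field they generate over $\mathbb C$.

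**(Translation invariance)** Fix $t$ with $D_1\cap(D_2-t)\neq\emptyset$. We have $B(f,g)=0$ if and only if all $\partial_\eta^nB(f,g)$ vanish on the line $\eta=\xi+t$. On that line they are bilinear differential expressions with constant coefficients. For $g\in\mathcal V_2$, reduction by $L_2$ brings them to the form

$$\sum_{k<\dim\mathcal V_2}(A_{nk}f)(\xi)\,g^{(k)}(\xi+t),\qquad A_{nk}\in(\tau_tF_2)[\partial].$$

The Wronskian of $\mathcal V_2$ is nonzero, so these vanish for all $g\in\mathcal V_2$ if and only if all $A_{nk}f=0$. The left ideal generated by the $A_{nk}$ is principal. Its monic generator has local solution space $\mathcal V_1$, and so equals $L_1$. Hence $F_1\subset\tau_tF_2$, and by symmetry

$$F_1=\tau_tF_2 .$$

Move the centre of $D_1$ to $0$, and let $p$ be a coefficient of $L_1$. Since $t$ can be varied, the germ of $p(x+s)$ at $x=0$ lies in $F_1$ for all small $s$.

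**(Duplication)** Let $\mathcal A$ be the differential $\mathbb C$-algebra generated by the coefficients of $L_1$. It has countable dimension. So there are linearly independent $e_1,\dots,e_n\in\mathcal A$ such that the $2n$ functions $e_i(x)p(x+s)$ and $e_i(x)$ are dependent for uncountably many small $s$.

Their Taylor coefficients at $x=0$ form a matrix whose entries, as functions of $s$, lie in $\mathcal A$. Its minors of order $2n$ vanish identically, so it has a nonzero kernel vector over $\mathcal A$. This gives

$$E(x,s)\,p(x+s)=E^*(x,s),\qquad E,E^*\in\mathcal A\otimes\mathcal A,\quad E\ne0 .$$

Differentiate in $s$ the least number of times needed to make $E$ nonzero on the diagonal, and put $s=x$. We obtain $p(2x)\in F_1$.

Hence if all coefficients of $L_1$ are meromorphic for $|x|<\rho$, they are meromorphic for $|x|<2\rho$. They therefore extend to $\mathbb C$. Let $T(\rho)$ be the sum of their Nevanlinna characteristics. For fixed $\lambda>1$ and large $\rho$, the lemma on the logarithmic derivative [8] gives $T(\rho,f')\le C(T(\lambda\rho,f)+\log\rho)$. Thus

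$$T(2\rho)\le C'\bigl(T(3\rho/2)+\log\rho\bigr),$$

and $T$ grows at most polynomially. ∎

Let $L$ be the monic operator of least order $r$ over $\mathbb F$ with $L\sigma=0$. Let $\Sigma$ be the discrete set of poles of its coefficients. Solutions of $L$ continue along every path in $\mathbb C\setminus\Sigma$.

A *lasso* is a loop which runs to a small circle around one point, goes round it, and returns the same way. Lassos generate the fundamental group of $\mathbb C\setminus\Sigma$. A lasso around a point outside $\Sigma$ acts trivially on all solutions.

**Theorem 3.2** *$\sigma$ extends to a meromorphic function on $\mathbb C$.*

**Proof** Only the real case needs proof.

**(No branching)** Choose $a,b\in\Omega$ with $b-a$ outside the countable group generated by $\Sigma$. Then no translate of $\Sigma$ meets both $\Sigma-a$ and $\Sigma-b$. Write

$$\sigma_a\sigma_b=d+\sum_i c_i\sigma_{z_i}^{(k_i)},$$

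and take a base point near $0$ outside all the translates of $\Sigma$ involved.

Suppose $\sigma$ is not single valued. Then some lasso $\gamma_1$ around a point of $\Sigma-a$ changes $\sigma_a$, and some lasso $\gamma_2$ around a point of $\Sigma-b$ changes $\sigma_b$. Perturb their paths to avoid the other translates of $\Sigma$.

For each $i$, one of the two lassos acts trivially on all branches of $\sigma_{z_i}$. So $(\gamma_1-1)(\gamma_2-1)$ annihilates the right hand side. It sends the left hand side to $(\gamma_1\sigma_a-\sigma_a)(\gamma_2\sigma_b-\sigma_b)\ne0$, a contradiction.

**(No essential singularities)** Let $p\in\Sigma$. For generic $b$, the terms of (2.2) with nonconstant $z_i$ are regular at $x=p-a$. So for uncountably many $t$, the principal part of $\sigma(\xi)\sigma(\xi+t)$ at $p$ lies in a fixed finite dimensional space. Hence there is a polynomial $q\ne0$ with

$$\operatorname*{res}_{\xi=p}\,[q(\xi)\sigma(\xi)\sigma(\xi+t)]=0$$

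for these $t$, and by continuation for all $t\notin\Sigma-p$. Compute the residue on a small circle $|\xi-p|=\varepsilon$, multiply by $e^{st}$, and integrate over $|t|=2\varepsilon$. The result is

$$\operatorname*{res}_{\xi=p}\,[q(\xi)\sigma(\xi) e^{-s\xi}]\cdot\operatorname*{res}_{\xi=p}\,[\sigma(\xi) e^{s\xi}]=0\qquad\text{for all }s\in\mathbb C.$$

Both factors are entire in $s$, so one vanishes identically. Thus $q\sigma$ or $\sigma$ is regular at $p$. ∎

## 4 Activation Functions with Poles

In this section the set $P$ of poles of $\sigma$ is nonempty. Let $\Pi$ be the discrete group of periods of $\sigma$.

**Lemma 4.1** *$P/\Pi$ is finite.*

**Proof** For $p\in P$ and generic $b$, compare in (2.2) the Laurent coefficients at $x=p-a$ whose order is that of the pole $p$. This shows that $b\mapsto\sigma(p-a+b)$ is a linear combination of the functions $c_i(b)$. So the $\sigma_p$, $p\in P$, span a space of finite dimension $n$.

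Let $V$ be the real span of $\Pi$. Each coset of $V$ contains finitely many poles modulo $\Pi$. Suppose $P$ meets infinitely many cosets. Choose poles $p_0,\dots,p_n$ in distinct cosets, and let $\Gamma$ be the group they generate.

We claim that $P\cap\Gamma$ meets infinitely many cosets. If not, order the group $\mathbb C/V$ and take $p^*\in P\cap\Gamma$ in the largest coset. In a nontrivial relation $\sum\lambda_i\sigma_{p_i}=0$, take the term with $\lambda_i\ne0$ and $p_i$ smallest. It is the only term with a pole at $p^*-p_i$, which is impossible.

Let $\mathcal B$ be the quotient of the group algebra $\mathbb C[\Gamma]$ by the annihilator of $\sigma$. It is finitely generated, and its units $\tau_p$, $p\in P\cap\Gamma$, lie in a finite dimensional subspace. Take a normal projective model of each irreducible component of $\operatorname{Spec}\mathcal B$. On it the divisors of these units are supported on a fixed finite set of prime divisors, are bounded below, and have degree zero. So only finitely many divisors occur.

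Hence there are poles $p,p'$ with $p-p'\notin V$ such that $\tau_{p-p'}$ is constant on every component. It is then algebraic over $\mathbb C$ in $\mathcal B$. By lemma 2.4 a multiple of $p-p'$ lies in $\Pi$, a contradiction. ∎

**Theorem 4.2** *We have $\mathcal R_\sigma=\mathcal R_\rho$ for a $\Pi$-periodic function $\rho$ which has exactly one pole modulo $\Pi$, this pole being simple. In the real case one may take $\rho=\sigma$.*

**Proof** Let $\Lambda=\mathbb C[\partial][\mathbb C/\Pi]$ be the commutative ring generated by $\partial$ and the translations modulo $\Pi$. Write $\operatorname{pp}\phi$ for the collection of principal parts of $\phi$. The $\Pi$-periodic collections with finitely many poles modulo $\Pi$ form a free $\Lambda$-module of rank one. A generator $e$ is given by $1/x$, repeated periodically. Let $\operatorname{pp}\sigma=\mu e$, so that $\mu\in\Lambda$ has support $-P/\Pi$.

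Fix $a\in\Omega$. Let $\mathcal O$ be the finite dimensional algebra of jets at the poles of $\sigma_a$ modulo $\Pi$, where a jet at a pole of order $k$ has $k$ Taylor coefficients. Put

$$\mathcal N=\{h\in\mathcal O\colon\ h\operatorname{pp}\sigma_a=\operatorname{pp}\phi\text{ for some }\phi\in\mathcal R\}.$$

This subspace contains $1$. Let $\Gamma$ be the group generated by $P$ and $a$. Given $h\in\mathcal N$ with a corresponding $\phi$, take a generic $b\notin\Gamma$ and represent $\phi\sigma_b$ as an element of $\mathcal R$. Keep only the terms whose thresholds lie in $\Gamma$. Their sum has the same principal parts as $\phi\sigma_b$ on $\Gamma$, and no other poles. Thus $\mathcal N$ is stable under multiplication by the jet of $\sigma_b$, for generic $b$.

For generic $b$ the values $\sigma(p-a+b)$, $p\in P/\Pi$, are distinct and the derivatives $\sigma'(p-a+b)$ are nonzero. The jet of $\sigma_b$ then generates $\mathcal O$, and so $\mathcal N=\mathcal O$.

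In particular, for each $a\in\Omega$ and $p\in P$ there is a $\lambda\in\Lambda$, supported in the image of $\Omega$, with $\lambda\mu=\tau_{a-p}$. Therefore $\mu$ is a unit. In the complex case we take $\rho=\mu^{-1}\sigma$.

In the real case we have also shown that

$$q-p+\Omega\subset\Omega+\Pi\qquad\text{for all }p\in P,\ q\in\operatorname{supp}\mu^{-1}. \tag{4.1}$$

Since $\mu^{-1}\sigma$ has one simple pole modulo $\Pi$, it is not elliptic, and $\Pi$ has rank at most one.

If $\Pi\cap\mathbb R=\{0\}$, then (4.1) shows that $\tau_p\mu$ is a unit of $\mathbb C[\partial][\mathbb R]$. As $\mathbb R$ is an ordered group, such a unit is a scalar multiple of a translation.

Otherwise $\{0\}\neq\Pi\subset\mathbb R$. By (4.1) the self-conjugate set $P$ lies on a horizontal line, so $P\subset\mathbb R$. The image of $\Omega$ in the circle $\mathbb R/\Pi$ is then a proper open arc, and no nontrivial rotation maps it into itself. So $q=p$ modulo $\Pi$ in (4.1), and again $\mu$ is a scalar multiple of a translation. ∎

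## 5 Entire Activation Functions

Call a nonzero germ $f$ *exponential* if $f'/f$ is algebraic over $\mathbb F$. Call two such germs *similar* if their ratio is algebraic over $\mathbb F$.

Let $f_1,\dots,f_m$ be exponential and pairwise dissimilar. Then each $f_j$ can be recovered from $f_1+\dots+f_m$ by a linear differential operator over the differential field generated by the $f_i'/f_i$. To see this, apply $\partial-f_i'/f_i$ for some $i\ne j$ and use induction. In particular such a sum is nonzero and determines its terms.

**Lemma 5.1** *Locally $\sigma=f_1+\dots+f_m$, where the $f_j$ are pairwise dissimilar exponential solutions of $L$.*

**Proof** Choose $a_1,\dots,a_r$ such that

$$\sigma_{a_1}\cdots\sigma_{a_r}=d+\sum_i c_i\sigma_{z_i}^{(k_i)} . \tag{5.1}$$

Let $G$ be the differential Galois group [11] of the field generated over $\mathbb F$ by the solutions, at a common regular point, of all the translates of $L$ involved.

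Let $u\in G$ be unipotent. For each such solution $f$, the function $u^tf$ is a polynomial in the integer $t$ of degree less than $r$. The same is therefore true of the right hand side of (5.1). On the left the degrees of the $r$ factors add. So $u$ fixes some $\sigma_{a_i}$.

The unipotent elements of $G$ form an irreducible variety, since they are the $G^0$-conjugates of the elements of a maximal connected unipotent subgroup [2]. Hence a single $\sigma_{a_i}$ is fixed by all of them. They generate a normal subgroup, so they fix all Galois conjugates of $\sigma_{a_i}$. By the minimality of $L$, these conjugates span the solution space of the corresponding translate of $L$.

Unipotent elements lift along surjections of algebraic groups. Thus the Galois group of $L$ has no nontrivial unipotent element, and its identity component is a torus [2]. Let the $f_j$ be the nonzero weight components of $\sigma$. The torus fixes $f_j'/f_j$ but not $f_i/f_j$ for $i\ne j$. Its fixed field consists of the elements algebraic over $\mathbb F$, and the result follows. ∎

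For the rest of this section $\sigma$ is entire.

**Lemma 5.2** *There is an $\omega\ne0$ such that $f_j=g_j\exp(\kappa_je^{\omega x})$ with $g_j\in\mathbb F$. The constants $\kappa_j$ are distinct and not all zero.*

**Proof** Put $f_0=1$ and let $b$ be generic. By lemma 2.3(2) and the remarks above, $f_i(x+a)f_j(x+b)$ is a combination of translates of the $f_l$ with coefficients algebraic over $\mathbb F$. Being exponential, it is similar to one of them:

$$f_i(x+a)f_j(x+b)=h(x)f_l(x+z),\qquad h\text{ algebraic over }\mathbb F. \tag{5.2}$$

Continuation along a loop permutes $f_1,\dots,f_m$. Suppose this action is nontrivial. As in theorem 3.2, choose $b$, the indices $i,j$, and two lassos, each of which changes one factor on the left of (5.2) and fixes the other. One of the lassos fixes $f_l(x+z)$. It therefore changes a factor into a similar germ, which is impossible. So the $f_j$ are single valued on $\mathbb C\setminus\Sigma$.

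A single valued function algebraic over $\mathbb F$ lies in $\mathbb F$, by the usual bound for a root of a monic polynomial in terms of its coefficients. Hence $f_j'/f_j\in\mathbb F$. It follows that $f_j\in\mathbb F[\partial]\sigma$ is meromorphic, and that $h\in\mathbb F$.

Take $i=j$, with $b-a$ outside the group generated by the zeros and poles of all the $f_l$. The divisor of one factor on the left of (5.2) is then disjoint from those of the other factor and of $f_l(x+z)$. So it is part of the divisor of $h$. Using canonical products we can therefore write $f_j=g_je^{v_j}$, with $g_j\in\mathbb F$ and $v_j$ entire. Now (5.2) implies that

$$v_i(x+a)+v_j(x+b)-v_l(x+z)\quad\text{is a polynomial.} \tag{5.3}$$

Again take $i=j$. For uncountably many $b$ the index $l$ is the same and the degree is less than a fixed $n$. By lemma 2.2,

$$v_j^{(n)}(x+a)+v_j^{(n)}(x+b)=v_l^{(n)}(x+z(b))$$

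on an open set of $b$, with $z(b)$ analytic. Put $w=v_j^{(n+1)}$. Comparing the derivatives in $x$ and in $b$ gives

$$(1-z'(b))\,w(x+b)=z'(b)\,w(x+a). \tag{5.4}$$

So these translates of $w$ are all proportional, and $w'$ is a constant multiple of $w$. After absorbing a polynomial part of $v_j$ into $g_j$, we have $v_j=\kappa_je^{\omega_jx}$ with $\omega_j\ne0$. By (5.3), all the $\omega_j$ with $\kappa_j\ne0$ agree. The $\kappa_j$ are distinct because the $f_j$ are dissimilar.

Finally, $\sigma_a^2\in\mathcal R$ gives $M(\rho)^2\le CM(\rho+C)$ for large $\rho$, where $M$ is the maximum modulus of $\sigma_a$. So $\log M(\rho)$ grows at least exponentially, and $\sigma\notin\mathbb F$. Hence some $\kappa_j$ is nonzero. ∎

In the real case, uniqueness of the decomposition shows that $\omega$ is real and that the set of the $\kappa_j$ is self-conjugate. In either case we may rescale so that $\omega=1$. Put

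$$y=e^x,\qquad \alpha=e^a,\qquad\beta=e^b .$$

A finite sum $\sum_\kappa h_\kappa e^{\kappa y}$ with $h_\kappa\in\mathbb F$ determines its terms. We call $h_\kappa e^{\kappa y}$ its *component at $\kappa$*. For generic $b$ the components of $\sigma_a\sigma_b$ are the products $f_i(x+a)f_j(x+b)$, at the distinct points $\kappa_i\alpha+\kappa_j\beta$.

**Theorem 5.3** *For some $N$, every $g_j$ is a Laurent polynomial in $y^{1/N}=e^{x/N}$. If $\kappa_j=0$, then $g_j$ is constant.*

**Proof**

**(Periodicity)** For generic $b$, a term of (2.2) with threshold $z_n(b)$ contributes at $\kappa_i\alpha+\kappa_j\beta$ only if

$$\kappa_le^{z_n(b)}=\kappa_i\alpha+\kappa_j\beta$$

holds identically on $U$ for some $l$.

Let $i=j$, $\kappa_j\ne0$ and $g=g_j$. The contributing $z_n(b)$ differ from $\log(\alpha+\beta)$ by constants. After a shift of $x$, we conclude that the functions

$$g(x+\xi)\,g(x+\eta) \tag{5.5}$$

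span a finite dimensional space $\mathcal U$, as $(\xi,\eta)$ runs through an uncountable subset of the curve $e^\xi+e^\eta=1$.

If $g$ had a pole $p$, then (5.5) would have a pole at $p-\xi$ unless $g(p+\eta-\xi)=0$. The members of $\mathcal U$ would then have uncountably many poles between them. So $g$ is entire.

The curve is connected, since loops of $s=e^\xi$ around $0$ and $1$ add $2\pi i$ to $\xi$ and $\eta$ respectively. Membership of $\mathcal U$ is expressed by the vanishing of a Wronskian. Hence (5.5) lies in $\mathcal U$ at every point of the curve. In particular the translates $g(x+2\pi in)$ span a finite dimensional space.

If instead $\kappa_i\ne0=\kappa_j$, the contributing $z_n$ are constant. So the $g_j(x+b)$ lie in a finite dimensional space for generic $b\in U$, and $g_j$ is an exponential polynomial.

Lemma 2.4 now shows that $\sigma$, and hence each $g_j$, has a period $2\pi iN$. If $\kappa_j=0$, then $g_j$ is a Laurent polynomial in $y^{1/N}$. Moreover $g_j(x+a)g_j(x+b)$ is a combination of $1$ and translates of derivatives of $g_j$. Comparing the highest and the lowest powers of $y$ shows that $g_j$ is constant.

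**(Negative powers)** Return to $\kappa_j\neq0$, and write $g(x)=G(y)=\sum_\nu G_\nu y^\nu$ with $\nu\in\frac1N\mathbb Z$. Choose points $x_1,\dots,x_n$ whose values determine the elements of $\mathcal U$. Choose $x_0$ with $g(x_0)\ne0$ and $\Re x_0\le\Re x_i-1$ for $i\ge1$. On $\mathcal U$, evaluation at $x_0$ is a fixed combination of the evaluations at $x_1,\dots,x_n$.

Apply this to (5.5) with $\Re\xi\to-\infty$ and $\eta\to0$. Uniformly in a left half plane we obtain

$$|g(x_0+\xi)|\le C\max_{i\ge1}|g(x_i+\xi)| .$$

By iteration and periodicity, $g(x)=O(e^{C'|\Re x|})$ as $\Re x\to-\infty$. So $G$ has a lowest term $G_\mu y^\mu$.

**(Positive powers)** Expand $G(sy)G((1-s)y)\in\mathcal U$ in powers of $s^{1/N}$. Each coefficient lies in $\mathcal U$. That of $s^{\mu+n}$ is

$$y^{\mu+n}\sum_{k=0}^n\frac{(-1)^k}{k!}\,G_{\mu+n-k}\,\frac{\mathrm d^kG}{\mathrm dy^k}.$$

A linear dependence among these is a nontrivial differential equation for $G$ with polynomial coefficients. The resulting recurrence gives $H(\nu)\le\nu^CH(\nu+1)$ for large $\nu$, where $H(\nu)=\max_{\nu'\ge\nu}|G_{\nu'}|$. If infinitely many $G_\nu$ were nonzero, we would have $H(\nu)\ge\exp(-C'\nu\log\nu)$.

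But $g$ is periodic and of finite order, so $|g(x)|\le\exp((\Re x)^K)$ for some $K$ and all large $\Re x$. Cauchy's estimate on $\Re x=\nu^{1/K}$ gives $|G_\nu|\le\exp(\nu-\nu^{1+1/K})$, a contradiction. ∎

## 6 Main Result

We call real functions $\sigma(x)$ and $c\,\sigma(\omega x+x_0)+d$ *equivalent* if the constants are real and $c\omega\ne0$. The interval $\Omega$ is transformed accordingly.

**Theorem 6.1 (Series Connection)** *A nonconstant analytic function $\sigma\colon\Omega\to\mathbb R$ on an open interval has the product property if and only if it is equivalent to one of the following.*

1. *$x^{-1}$, $(1+e^{-x})^{-1}$, $\coth x$ or $\tan x$, on any interval free of poles.*
2. *$P_S(\partial)\exp(\pm e^x)$, on an interval unbounded above, where $S\subset\mathbb N_0$ is closed under addition and has finite complement.*
3. *$\cos e^x$ or $\cosh e^x$, on $\mathbb R$.*

*The space $\mathcal R_\sigma$ is an algebra in cases 1 and 2, and not in case 3.*

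**Proof** Sufficiency was shown in section 2, as was the algebra property in cases 1 and 2. In case 3 the component of $(\sigma')^2$ at $0$ is $\pm y^2/2$, so $(\sigma')^2\notin\mathcal R$.

Now assume the product property. By theorem 3.2, $\sigma$ is meromorphic on $\mathbb C$.

**(Poles)** If $\sigma$ has poles, apply theorem 4.2 and compare principal parts in a representation of $\sigma_a^2$. After collecting thresholds modulo $\Pi$, only $1$, $\sigma_a$ and $\sigma_a'$ can occur, and the last does occur. So $\sigma'$ is a real quadratic polynomial in $\sigma$. The nonconstant real solutions of such Riccati equations are those of case 1.

**(The exponents)** Let $\sigma$ be entire. By theorem 5.3, after subtracting a constant we may assume

$$\sigma=\sum_{j=1}^m f_j,\qquad f_j=g_j(y)e^{\kappa_jy},\quad\kappa_j\ne0,$$

where the $g_j$ are now written as Laurent polynomials in $y^{1/N}$.

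All components of elements of $\mathcal R$ lie on finitely many rays from $0$. As $\kappa_i\alpha+\kappa_j\beta$ lies on these rays for generic $b$, each ratio $\kappa_i/\kappa_j$ is real. By self-conjugacy, $\kappa_j=\epsilon t_j$ with $t_j\in\mathbb R$ and a common $\epsilon\in\{1,i\}$. We call a component at $\epsilon t$ positive or negative according to the sign of $t$.

Let $H$ be the multiplicative group generated by $-1$ and the $t_j$. The components of $\sigma_z^{(k)}$ lie in $\epsilon e^zH$. For generic $b$, the numbers $t_i\alpha+t_j\beta$ and $t_k\alpha+t_l\beta$ are in the same coset of $H$ if and only if $t_j/t_i=t_l/t_k$. Sort a representation of $\sigma_a\sigma_b$ by cosets. For every ratio $\theta$ that occurs, this gives

$$\sum_{t_j=\theta t_i}f_i(x+a)f_j(x+b)=\lambda\sigma,\qquad 0\ne\lambda=\sum_z Q_z(\partial)\tau_z . \tag{6.1}$$

Let $z'\le z''$ be the extreme thresholds in $\lambda$. Let $t'\le t''$ be the extreme positive $t_j$, if there are any. Since $Q(\partial)f_j\ne0$ for $Q\ne0$, the function $\lambda\sigma$ has nonzero components at $\epsilon t'e^{z'}$ and $\epsilon t''e^{z''}$. For $\theta=t''/t'$ the left hand side of (6.1) has only one positive component. Hence $t'=t''$. Likewise at most one $t_j$ is negative, and so $m\le2$.

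For $\theta=1$ the same observation gives $z'=z''$. Therefore

$$f_j(x+a)f_j(x+b)=Q(\partial)f_j(x+z),\qquad e^z=\alpha+\beta, \tag{6.2}$$

with $Q$ independent of $j$. Here $z\in\Omega$ for each $a$ and generic $b$, so $\Omega$ is unbounded above. The operator $Q(\partial)$ does not decrease the lowest power of $y$ in $g_j$. By (6.2) that power is therefore nonnegative.

**(Two exponents)** Let $m=2$ and $\theta=t_2/t_1$. The right hand side of (6.1) has components of both signs, so the left has two terms. This forces $t_2=-t_1$. The component of $\sigma_a^2$ at $0$ is $2g_1(\alpha y)g_2(\alpha y)$, and it must be constant. So $g_1$ and $g_2$ are constants, and by (6.2) both equal $Q$. Finally, the components of $\sigma_a\sigma_b$ require $\log|e^a-e^b|\in\Omega$ for all $a\ne b$, so $\Omega=\mathbb R$. This is case 3.

**(One exponent)** Let $m=1$. Then $\kappa_1$ is real, and after a translation $\sigma=g(y)e^{\pm y}$. Define $\mathcal G$ by $\mathbb C[\partial]\sigma=\mathcal Ge^{\pm y}$. By lemma 2.3(2), for uncountably many $s=\alpha/(\alpha+\beta)\in(0,1)$ we have

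$$G(sy)\,g((1-s)y)\in\mathcal G\qquad\text{for all }G\in\mathcal G. \tag{6.3}$$

On $\mathcal G$, the operator $\partial$ acts by $G\mapsto yG'\pm yG$. It preserves each class of exponents modulo $\mathbb Z$, and multiplies the leading term of each class by $\pm y$. Taking $G=g$ in (6.3) shows that $\deg g$ is an integer.

Suppose $g$ has a nonintegral exponent. Let $\deg g-\delta$ be the largest one, and let $\varrho$ be the ratio of its coefficient to the leading coefficient. Every nonzero element of $\mathcal G$ has the same $\delta$ and $\varrho$. For $g(sy)g((1-s)y)$, however, the ratio is

$$\varrho\,\bigl(s^{-\delta}+(1-s)^{-\delta}\bigr)\ne\varrho .$$

So $g$ is a polynomial in $y$. By (2.1), $\sigma=P(\partial)e^{\pm y}$ for some polynomial $P$.

Let $S=\{n\in\mathbb N_0\colon P(n)\ne0\}$ and $(t)_n=t(t-1)\cdots(t-n+1)$. For $n\in S$, define $G\in\mathcal G$ by $Ge^{\pm y}=(\partial)_n\sigma$. By (2.1) its lowest power is $y^n$. The expression in (6.3) is a polynomial in $s$, so all its coefficients lie in $\mathcal G$. The coefficient of $s^n$ gives $y^ng\in\mathcal G$. Since

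$$y^n\sigma=(\pm1)^nP(\partial-n)\,(\partial)_n\,e^{\pm y},$$

this means that

$$P(t)\ \text{ divides }\ P(t-n)\,(t)_n\qquad\text{for all }n\in S. \tag{6.4}$$

For large $n$ the polynomials $P(t)$ and $P(t-n)$ are coprime. So the roots of $P$ are simple and lie in $\mathbb N_0$, and $P$ is a constant multiple of $P_S$. If $n,n'\in S$, then $P(t-n)(t)_n$ does not vanish at $t=n+n'$. By (6.4), $n+n'\in S$. This is case 2. ∎

**Theorem 6.2 (Complex Thresholds)** *Let $\sigma$ be a nonconstant meromorphic function and $\Omega=\mathbb C$. Then $\mathcal R_\sigma$ is an algebra if and only if $\mathcal R_\sigma=\mathcal R_\rho$, where $\rho(x)=x^{-1}$ or $\rho(x)=(1+e^{-\omega x})^{-1}$ for some $\omega\in\mathbb C\setminus\{0\}$.*

**Proof** Sufficiency is example 1. Suppose $\mathcal R_\sigma$ is an algebra. If $\sigma$ has poles, take $\rho$ from theorem 4.2. Since $\rho^2\in\mathcal R_\rho$, it satisfies a Riccati equation with constant coefficients, as above. It therefore has one of the two stated forms, up to a translation and an affine change of its values. These changes do not alter $\mathcal R_\rho$.

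Suppose $\sigma$ is entire. By theorem 5.3, the component at $0$ of any element of $\mathcal R$ is constant. For $n\ge1$, that of $\sigma^{(n)}(x)\sigma(x+i\pi)$ is

$$\sum_{\kappa_j\ne0}f_j^{(n)}(x)f_j(x+i\pi).$$

The $j$-th term has leading term $A_j\kappa_j^ny^{n+2\deg g_j}$, with $A_j\ne0$ independent of $n$. The sum of $A_j\kappa_j^n$ over those $j$ with $\deg g_j$ maximal is nonzero for infinitely many $n$, by Vandermonde's determinant. So for some large $n$ the component is not constant, a contradiction. ∎

**Remark** The conclusion has to concern $\mathcal R_\sigma$ rather than $\sigma$. If $\rho$ is the standard sigmoid and $\sigma=2\rho+\rho_{i\pi}$, then $3\rho=2\sigma-\sigma_{i\pi}$, so that $\mathcal R_\sigma=\mathcal R_\rho$.

By a *sigmoid* we mean a bounded, monotone, nonconstant function on $\mathbb R$.

**Corollary 6.3** *Up to equivalence, the analytic sigmoids with the product property are the standard sigmoid and the functions $P_S(\partial)\exp(-e^x)$ with $S$ a numerical semigroup.*

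**Proof** Every other function in theorem 6.1 is unbounded, oscillates, or tends to $0$ at both ends. Let $0\in S$ and $\sigma=P_S(\partial)e^{-y}$, which is bounded. Then $\sigma'=\prod_j(\partial-n_j)e^{-y}$ with integers $0=n_0<n_1<\cdots$, so that $n_j\ge j$. Now

$$(\partial-n_j)\,y^ke^{-y}=-\bigl((n_j-k)y^k+y^{k+1}\bigr)e^{-y}.$$

If the factors are applied in order, only powers $k\le j$ are present at step $j$. By induction all nonzero coefficients of the polynomial $e^{y}\sigma'$ have the same sign. ∎

The next result answers question 3.

**Corollary 6.4** *In the real case, the functions (1.1) with $a_i\in\Omega$ form an algebra if and only if $\sigma$ is equivalent to $\exp(\pm e^x)$, $\cos e^x$ or $\cosh e^x$, with $\Omega$ as in theorem 6.1.*

**Proof** Sufficiency follows from (1.3) and example 3. In case 1 of theorem 6.1, $\sigma_a^2$ has a double pole, which (1.1) cannot have. In case 2, $\sigma=g(y)e^{\pm y}$, and $\sigma_a^2$ would have to be a multiple of $\sigma_{a+\log2}$. This forces $\deg g=0$. ∎

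## 7 Input Weights

Let $\sigma\colon\mathbb R\to\mathbb R$ be analytic and nonconstant. Let $\tilde{\mathcal R}$ be the span over $\mathbb C[x]$ of $1$ and the functions $\sigma^{(k)}(wx+z)$, with $w\ne0$ and $z$ real. It contains all networks $\sum c_i\sigma(w_ix+z_i)$. It also contains the commuting realizations $c\sigma(xE+A)b+d$ of [9, section 2.1] for which $E$ and $A$ have real eigenvalues.

**Theorem 7.1** *Suppose every product $\sigma(wx+z)\sigma(w'x+z')$ with real parameters lies in $\tilde{\mathcal R}$. Then $\sigma$ is a finite sum $\sum_jR_je^{q_j}$, where the $R_j$ are rational functions and the $q_j$ are polynomials of degree at most two. In particular, $\sigma$ is not a sigmoid.*

**Proof** Treat the weights and the polynomial coefficients as further unknowns in lemma 2.2. Each product then has an analytic representation near a generic value of any one of its parameters. Differentiation shows that lemma 2.3(2) holds for $\tilde{\mathcal R}$.

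**(A differential equation)** Apply the dimension count of theorem 3.1 to $\sigma(x)\sigma(tx)$, over the field of functions rational in $x$ and meromorphic in $t$. It shows that a fixed finite set of the functions $x^i\sigma^{(j)}(x)\sigma^{(k)}(tx)$ is linearly dependent for each $t$ in an interval. Their Taylor coefficients at $x=0$ are polynomials in $t$. So they satisfy a relation over $\mathbb C[t]$. With $\eta=tx$ this becomes

$$\sum_{j,k}l_{jk}(x,\eta)\,\sigma^{(j)}(x)\,\sigma^{(k)}(\eta)=0,$$

where the $l_{jk}$ are polynomials, not all zero. If some $\sum_kl_{jk}(x,\eta)\sigma^{(k)}(\eta)$ is nonzero, fix a suitable $\eta$. Otherwise fix a suitable $x$. Either way $\sigma$ satisfies a nontrivial linear differential equation over $\mathbb C(x)$.

**(Its solutions)** Replace $\mathbb F$ by $\mathbb C(x)$, so that $\Sigma$ is finite. Lemma 5.1 holds with the same proof, using the pullbacks of $L$ by affine maps on the right hand side of (5.1). For successive generic $b_1,\dots,b_n$, relation (5.2) becomes

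$$\prod_{i=1}^nf_{j_i}(x+b_i)=h(x)f_l(wx+z),\qquad h\text{ algebraic over }\mathbb C(x). \tag{7.1}$$

Take $n>|\Sigma|$, with the sets $\Sigma-b_i$ disjoint, and let $\gamma_i$ be a lasso around a point of $\Sigma-b_i$. A pullback of $L$ has only $|\Sigma|$ singular points, so some $\gamma_i$ acts trivially on all its solutions. The argument of theorem 3.2, with the operator $(\gamma_1-1)\cdots(\gamma_n-1)$, shows that $\sigma$ is single valued. The argument following (5.2), applied to (7.1), then shows that the $f_j$ are single valued.

Thus $f_j'/f_j$ is rational with integer residues, and $f_j=R_je^{q_j}$ with $R_j$ and $q_j$ rational. By (7.1), $\sum_iq_j(x+b_i)-q_l(wx+z)$ is constant. If $q_j$ had a finite pole, the sum would have more than $|\Sigma|$ finite poles, which $q_l$ cannot have. So the $q_j$ are polynomials.

Now take $n=2$ and suppose $\deg q_j\ge3$. The leading coefficients allow only finitely many $w$. So $l$ and $w$ are the same for uncountably many $b_2$. As in (5.4), the translates of $q_j''$ are proportional. Hence $q_j''$ is constant, a contradiction.

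**(Limits)** Normalize so that the $q_j$ are distinct and vanish at $0$, and include a term with $q_0=0$, where $R_0$ may be zero. Suppose $\sigma(x)\to\ell$ as $x\to+\infty$, and absorb $-\ell$ into $R_0$. We claim that every term of the sum then tends to $0$.

If not, divide by the largest of the growth rates $x^ke^{\Re q_j(x)}$ of the terms. This gives a nontrivial sum $\sum A_je^{i\Im q_j(x)}$ which tends to $0$, with the real polynomials $\Im q_j$ distinct. But its mean square over $[0,T]$ tends to $\sum|A_j|^2>0$, which proves the claim.

So $\ell$ is the value at infinity of the original $R_0$. The same holds for a finite limit at $-\infty$. The two limits of a sigmoid differ, and the theorem follows. ∎

**Remark** The functions $e^x$, $\cos x$ and $e^{-x^2}$ satisfy the hypothesis, so the bound on the degree is sharp. We do not claim that every sum of the stated form satisfies it.

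## 8 Conclusions and Related work

The state space theory of [9] applies to many activation functions, but series connections exist for very few. Over $\mathbb C$ they single out $x^{-1}$ and the standard sigmoid. Over $\mathbb R$ each numerical semigroup provides a further sigmoid. Softplus, $\arctan$ and the error function are excluded both with and without input weights.

Networks closed under multiplication have been used in order to apply the Stone–Weierstrass theorem [6, 10]. Those papers construct suitable architectures and do not classify them. Identity (1.3) is the max-stability of the Gumbel law, which goes back to Fisher and Tippett [7]. In that setting the right hand side is a single term. The use of poles to study *linear* relations between neurons is well established; see Vlačić and Bölcskei [14] and their references.

The closest results known to us concern functional equations of addition type, such as those of Bruschi and Calogero [4], Braden and Buchstaber [3], Buchstaber and Perelomov [5], and Rochberg and Rubel [12]. There the arguments of the unknown functions are prescribed linear forms, whereas in (2.2) the arguments are themselves unknown and arbitrary in number. The duplication step in theorem 3.1 follows the idea of Weierstrass's treatment of algebraic addition theorems [13]. The second half of theorem 3.2 is a variant of Kronecker's theorem on Hankel operators of finite rank.

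Analyticity has been used throughout. The Heaviside function shows that there are discontinuous solutions of question 3. We do not know whether there are continuous solutions which are not analytic.

## References

[1] E. Bierstone and P. D. Milman, Semianalytic and Subanalytic Sets, *Publications Mathématiques de l'IHÉS*, **67** (1988), pp. 5–42.

[2] A. Borel, *Linear Algebraic Groups*, second edition, Springer-Verlag, New York, 1991.

[3] H. W. Braden and V. M. Buchstaber, The General Analytic Solution of a Functional Equation of Addition Type, *SIAM Journal on Mathematical Analysis*, **28** (1997), pp. 903–923.

[4] M. Bruschi and F. Calogero, General Analytic Solution of Certain Functional Equations of Addition Type, *SIAM Journal on Mathematical Analysis*, **21** (1990), pp. 1019–1030.

[5] V. M. Buchstaber and A. M. Perelomov, On the Functional Equation Related to the Quantum Three-Body Problem, arXiv:math-ph/0205032.

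[6] N. E. Cotter, The Stone–Weierstrass Theorem and its Application to Neural Networks, *IEEE Transactions on Neural Networks*, **1** (1990), pp. 290–295.

[7] R. A. Fisher and L. H. C. Tippett, Limiting Forms of the Frequency Distribution of the Largest or Smallest Member of a Sample, *Proceedings of the Cambridge Philosophical Society*, **24** (1928), pp. 180–190.

[8] W. K. Hayman, *Meromorphic Functions*, Clarendon Press, Oxford, 1964.

[9] U. Helmke and R. C. Williamson, Neural Networks, Rational Functions and Realization Theory, *Mathematics of Control, Signals, and Systems*, **8** (1995), pp. 27–49.

[10] K. Hornik, M. Stinchcombe and H. White, Multilayer Feedforward Networks are Universal Approximators, *Neural Networks*, **2** (1989), pp. 359–366.

[11] M. van der Put and M. F. Singer, *Galois Theory of Linear Differential Equations*, Springer-Verlag, Berlin, 2003.

[12] R. Rochberg and L. A. Rubel, A Functional Equation, *Indiana University Mathematics Journal*, **41** (1992), pp. 363–376.

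[13] M. B. Villarino, Algebraic Addition Theorems, arXiv:1212.6471.

[14] V. Vlačić and H. Bölcskei, Affine Symmetries and Neural Network Identifiability, *Advances in Mathematics*, **376** (2021), 107485.
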